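\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\cl}{cl}

\title{A Short Proof of the Minimal Set of Shannon-type Inequalities under Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional dependencies among finitely many random variables force every set of variables to have the same entropy as its closure. Thakor, Chan and Grant determined a minimal set of Shannon-type inequalities which, together with these equalities, describes all polymatroids satisfying the dependencies. We give a short, self-contained proof of their theorem for an arbitrary set of dependencies. Sufficiency is one induction. Non-redundancy follows from one explicit formula, which serves for both types of inequality in the theorem. The argument uses neither signed measures on atoms nor linear programming duality.
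\end{abstract}

\section{Introduction}

Converse bounds in network coding and distributed storage are often computed by optimizing over the cone cut out by the Shannon-type inequalities. For unconstrained variables, Yeung's elemental inequalities describe this cone without redundancy \cite{Yeu91,Yeu97}. Encoding and decoding requirements add functional dependencies, and many elemental inequalities then become unnecessary. Thakor, Chan and Grant \cite{TCG17} identified exactly which inequalities must be kept, and later treated full conditional independence constraints as well \cite{CTG19}.

The proof in \cite{TCG17} first discards inequalities through three reductions. It then passes to signed measures on atoms, relying on two propositions about vanishing atoms. One measure is built for each of the two surviving types of inequality, and each measure is tested against both types.

In this paper, we replace that argument by a direct one. Every surviving inequality has a closed conditioning set $K$. It bounds $h(K)$ from above in terms of values of $h$ on \emph{strictly larger} sets, so the system is triangular. Sufficiency therefore follows by downward induction on $K$. To violate a single inequality with conditioning set $C$, we choose $h$ to be constant on the closed supersets of $C$, apart from at most three of them. On all other closed sets we let $h$ fall geometrically as the set shrinks, and the inequalities conditioned on those sets then hold automatically. The two types are handled together, and the verification has three short cases.

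Several ingredients come from earlier work. Polymatroids satisfying functional dependencies are studied on the lattice of closed sets in \cite{Har15,ANS16}. Jing, Guo, Xie and Yuan \cite{JGXY26} express the minimal system through covers in this lattice, for the dependencies of two exact-repair models, and we use the same language. The chain-rule steps in our induction are those behind the reductions of \cite{TCG17}. Facets of the supermodular cone were found in \cite{KVV10} for Boolean lattices and in \cite{GK18} for distributive lattices.

The closest construction to ours is that of Csirmaz and Csirmaz \cite[Claim~2]{CC24}, for submodular inequalities without dependencies. They lower a truncated cardinality function at two sets. On the supersets of $C$, our function for a Type~1 inequality has the same shape as theirs. Cardinality cannot be used in general, because the size of the closure need not be submodular. Our contribution is the geometric weight that replaces it for every dependency structure, and the resulting uniform treatment of both types. Our comparison of proofs is with \cite{TCG17} and \cite{CC24}; we have not examined the minimality proofs in \cite{CTG19} and \cite{JGXY26}. No result of these papers is used below.

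Section~\ref{sec:background} fixes notation and recalls closures. Section~\ref{sec:main} gives the reduction and states the theorem, whose proof is completed in Section~\ref{sec:proof}. Section~\ref{sec:applications} records a geometric consequence and a question.

\section{Background}\label{sec:background}

\subsection{Entropy space}

Let $V$ be a set of $n$ variables. Lower-case letters denote variables, capitals denote subsets of $V$, and juxtaposition denotes union. Throughout, $h$ is a real function on the subsets of $V$ with $h(\emptyset)=0$. For any $X,Y,Z\subseteq V$, not necessarily disjoint, put
\begin{align*}
I(X;Y|Z)&=h(XZ)+h(YZ)-h(XYZ)-h(Z),\\
H(X|Z)&=I(X;X|Z)=h(XZ)-h(Z).
\end{align*}
The function $h$ is a \emph{polymatroid} if $I(X;Y|Z)\ge0$ for all $X,Y,Z$. The usual definition by elemental inequalities is equivalent, as the case of Proposition~\ref{prop:reduction} with no dependencies shows.

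\subsection{Functional dependencies}

Fix a finite set $\Phi=\{(X_\ell,Y_\ell)\}_\ell$ of pairs of subsets of $V$. A polymatroid \emph{satisfies} $\Phi$ if $H(X_\ell|Y_\ell)=0$ for every $\ell$.

\begin{definition}[Closure]
A set $C$ is \emph{closed} if $Y_\ell\subseteq C$ implies $X_\ell\subseteq C$ for every $\ell$. The \emph{closure} $\cl(X)$ is the smallest closed superset of $X$. It is reached from $X$ by repeatedly adjoining a set $X_\ell$ for which $Y_\ell$ is already present.
\end{definition}

The following lemma is standard. Its second sentence shows that $\cl$ is the closure defined in \cite{TCG17}.

\begin{lemma}\label{lem:closure}
A polymatroid $h$ satisfies $\Phi$ if and only if
\begin{equation}\label{eq:closure}
h(X)=h(\cl(X))\quad\text{for all }X\subseteq V.
\end{equation}
Also, $v\in\cl(X)$ if and only if $H(v|X)=0$ for all polymatroids satisfying $\Phi$.
\end{lemma}

\begin{IEEEproof}
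If $h$ satisfies $\Phi$ and $Y_\ell\subseteq Z$, then
\[
0\le H(X_\ell|Z)=H(X_\ell|Y_\ell)-I(X_\ell;Z|Y_\ell)\le0 .
\]
So no step in forming a closure changes $h$, and \eqref{eq:closure} holds. The converse follows from $\cl(X_\ell Y_\ell)=\cl(Y_\ell)$.

If $v\in\cl(X)$, then \eqref{eq:closure} gives $H(v|X)=0$. Otherwise consider the polymatroid equal to $0$ on the subsets of $\cl(X)$ and to $1$ elsewhere. It satisfies \eqref{eq:closure} and has $H(v|X)=1$.
\end{IEEEproof}

\section{Main results}\label{sec:main}

We first recall the inequalities of \cite{TCG17}.

\begin{definition}[Types 1 and 2]
Let $C$ be closed and $a,b\notin C$. Write $a\sim_C b$ if $\cl(Ca)=\cl(Cb)$. Call $a$ \emph{$C$-minimal} if $v\sim_C a$ for every $v\in\cl(Ca)\setminus C$.

Type 1: $I(a;b|C)\ge0$, where $a$ and $b$ are $C$-minimal and $a\not\sim_C b$.

Type 2: $H(a|C)\ge0$, where $a$ is $C$-minimal and $b\sim_C a$ for every $C$-minimal $b$.

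Inequalities that differ only by interchanging $a$ and $b$, or by replacing variables with $\sim_C$-equivalent ones, count as the same inequality.
\end{definition}

Both types can be written in one form.

\begin{definition}[Cover triple]
A \emph{cover} of a closed set $C$ is a minimal closed set strictly containing $C$. A \emph{cover triple} $(A,B|C)$ consists of a closed set $C$ and an unordered pair of its covers $A,B$, where $A=B$ is allowed only if $C$ has exactly one cover.
\end{definition}

\begin{lemma}\label{lem:covers}
For functions satisfying \eqref{eq:closure}, the Type~1 and Type~2 inequalities are precisely the inequalities
\begin{equation}\label{eq:cover}
I(A;B|C)\ge0,
\end{equation}
one for each cover triple $(A,B|C)$.
\end{lemma}

\begin{IEEEproof}
If $A$ covers $C$, then $A=\cl(Ca)$ for every $a\in A\setminus C$, so these variables are $C$-minimal. If instead a closed set $D$ lies strictly between $C$ and $\cl(Ca)$, then any $v\in D\setminus C$ shows that $a$ is not $C$-minimal. Thus $a\mapsto\cl(Ca)$ matches the $\sim_C$-classes of $C$-minimal variables with the covers of $C$. For $A=\cl(Ca)$ and $B=\cl(Cb)$, \eqref{eq:closure} gives $I(a;b|C)=I(A;B|C)$ and $H(a|C)=I(A;A|C)$. So Type~1 is the case $A\ne B$, and Type~2 is the case of a single cover.
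\end{IEEEproof}

\begin{proposition}[Reduction]\label{prop:reduction}
If $h$ satisfies \eqref{eq:closure}, and satisfies \eqref{eq:cover} for every cover triple, then $h$ is a polymatroid.
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:closure}, it suffices to prove $I(X;Y|C)\ge0$ for closed $C$ and all $X,Y$. We use downward induction on $|C|$. Replacing $X,Y$ by $\cl(XC),\cl(YC)$, we may assume that they are closed supersets of $C$. If either equals $C$, as must happen when $C=V$, then $I(X;Y|C)=0$.

Otherwise choose covers $A\subseteq X$ and $B\subseteq Y$ of $C$. Expanding both sides gives
\[
I(X;Y|C)=I(A;B|C)+I(X;B|A)+I(X;Y|B).
\]
The last two terms are nonnegative by induction, and so is the first if $(A,B|C)$ is a cover triple. If it is not, then $A=B$ and $C$ has another cover $D$. In that case
\[
I(A;A|C)=I(A;D|C)+I(A;A|D)\ge0
\]
by \eqref{eq:cover} and induction.
\end{IEEEproof}

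\begin{theorem}[Minimal characterization \cite{TCG17}]\label{thm}
Let $\Phi$ be any set of functional dependencies on $V$.
\begin{enumerate}
\item[(a)] A function $h$ is a polymatroid satisfying $\Phi$ if and only if it satisfies \eqref{eq:closure} and every Type~1 and Type~2 inequality.
\item[(b)] For each Type~1 or Type~2 inequality, there is a function that violates it but satisfies \eqref{eq:closure} and all the other inequalities of both types.
\end{enumerate}
\end{theorem}

\begin{remark}
The statement in \cite{TCG17} leaves the equalities \eqref{eq:closure} implicit, but they are needed. For $V=\{a,b,c\}$ and the single dependency $H(a|b)=0$, the inequalities say that
\[
I(a;c|\emptyset),\ \ I(b;c|a),\ \ H(a|c),\ \ H(c|ab),\ \ H(b|ac)
\]
are nonnegative. Neither they nor the dependency involve $h(bc)$, so they cannot force $h$ to be a polymatroid.

The proof in \cite{TCG17} imposes $\Phi$ on a general function by requiring $T_h(Z)=0$ for all non-closed $Z$. Here the atom values $T_h(Z)$, $Z\subsetneq V$, are determined by $h(X)=\sum_{Z\not\supseteq X}T_h(Z)$. This requirement is equivalent to \eqref{eq:closure}. It implies \eqref{eq:closure} because a closed set contains $X$ exactly when it contains $\cl(X)$. Conversely, inclusion--exclusion gives
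\[
T_h(Z)=-\sum_{X\supseteq Z}(-1)^{|X\setminus Z|}h(X),
\]
and for $v\in\cl(Z)\setminus Z$ the terms $X$ and $Xv$, with $v\notin X$, cancel by \eqref{eq:closure}. Hence Theorem~\ref{thm} is the full theorem of \cite{TCG17}. This remark only compares the two formulations and is not used in the proof.
\end{remark}

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

Part (a) follows from Lemmas~\ref{lem:closure} and~\ref{lem:covers} and Proposition~\ref{prop:reduction}. We prove part (b).

\subsection{Construction}

Fix a cover triple $(A,B|C)$. For closed $K$, define
\begin{equation}\label{eq:g}
g(K)=
\begin{cases}
\mathbf 1_{K=A}+\mathbf 1_{K=B}+\mathbf 1_{K=C}&\text{if }K\supseteq C,\\
2^{\,n+1-|K|}&\text{otherwise.}
\end{cases}
\end{equation}
The first line is at most $2$, so
\begin{equation}\label{eq:bound}
0\le g(K)\le2^{\,n+1-|K|}\quad\text{for every closed }K.
\end{equation}
Extend $g$ to all sets by $g(X)=g(\cl(X))$, and put
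\[
h(X)=g(\emptyset)-g(X).
\]
Then $h(\emptyset)=0$ and $h$ satisfies \eqref{eq:closure}.

\subsection{Verification}

For any cover triple $(P,Q|K)$,
\[
I(P;Q|K)=g(K)+g(PQ)-g(P)-g(Q).
\]

\emph{Case 1: $K\not\supseteq C$.} The sets $P$ and $Q$ are larger than $K$, so \eqref{eq:bound} gives $g(P),g(Q)\le g(K)/2$. Hence $I(P;Q|K)\ge0$.

\emph{Case 2: $K\supsetneq C$.} Neither $P$ nor $Q$ is $C$ or a cover of $C$, so $g(P)=g(Q)=0$. Hence $I(P;Q|K)\ge0$.

\emph{Case 3: $K=C$.} If $C$ has one cover, then $P=Q=A=B$ and
\[
I(P;Q|C)=g(C)-g(A)=1-2=-1.
\]
Otherwise $P\ne Q$ and $A\ne B$. Then $\cl(PQ)$ strictly contains the cover $P$, so $g(PQ)=0$ and
\[
I(P;Q|C)=1-\bigl|\{P,Q\}\cap\{A,B\}\bigr|.
\]
This is negative exactly when $\{P,Q\}=\{A,B\}$.

Thus $h$ violates the inequality of $(A,B|C)$ and no other. By Lemma~\ref{lem:covers}, this proves part (b). \hfill$\blacksquare$

\section{Applications and Future work}\label{sec:applications}

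The same geometric weight gives an interior point of the cone, and with it the polyhedral form of the theorem.

\begin{corollary}
The cone of polymatroids satisfying $\Phi$ is full-dimensional in the space defined by \eqref{eq:closure}. Its facets correspond bijectively to the cover triples.
\end{corollary}

\begin{IEEEproof}
Let $h_0(X)=2^{-|\cl(\emptyset)|}-2^{-|\cl(X)|}$. As in Case~1, at $h_0$ every cover triple has
\[
I(P;Q|K)\ge2^{-|\cl(PQ)|}>0,
\]
so $h_0$ is an interior point. On the segment from $h_0$ to the function built for $(A,B|C)$, there is a point at which that inequality is tight and all the others are strict. Hence the triples define distinct facets, and by Theorem~\ref{thm}(a) there are no other facets.
\end{IEEEproof}

A closed set with $d\ge2$ covers therefore contributes $\binom d2$ facets, and a closed set with one cover contributes one. For $\Phi=\emptyset$, these add up to Yeung's count $n+\binom n2 2^{n-2}$.

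Formula \eqref{eq:g} also gives an integer certificate that a given inequality cannot be deleted from the constraints. Each coordinate of the certificate is found by computing a closure. It would be interesting to find an equally direct formula in the presence of the full conditional independence constraints of \cite{CTG19}. We do not address that case here.

\begin{thebibliography}{10}

\bibitem{Yeu91}
R.~W. Yeung, ``A new outlook on Shannon's information measures,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~3, pp. 466--474, 1991.

\bibitem{Yeu97}
R.~W. Yeung, ``A framework for linear information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~6, pp. 1924--1934, 1997.

\bibitem{TCG17}
S.~Thakor, T.~Chan, and A.~Grant, ``A minimal set of Shannon-type inequalities for functional dependence structures,'' arXiv:1706.03513, 2017.

\bibitem{CTG19}
T.~H. Chan, S.~Thakor, and A.~Grant, ``Minimal characterization of Shannon-type inequalities under functional dependence and full conditional independence structures,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, pp. 4041--4051, 2019.

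\bibitem{Har15}
P.~Harremo\"es, ``Lattices with non-Shannon inequalities,'' arXiv:1502.04336, 2015.

\bibitem{ANS16}
M.~Abo~Khamis, H.~Q. Ngo, and D.~Suciu, ``Computing join queries with functional dependencies,'' arXiv:1604.00111, 2016.

\bibitem{JGXY26}
R.-J. Jing, L.~Guo, Y.-F. Xie, and C.-M. Yuan, ``Toward the minimal set of information inequalities in regenerating codes: An algebraic approach,'' arXiv:2611.17765, 2026.

\bibitem{KVV10}
J.~Kuipers, D.~Vermeulen, and M.~Voorneveld, ``A generalization of the Shapley--Ichiishi result,'' \emph{Int. J. Game Theory}, vol.~39, pp. 585--602, 2010.

\bibitem{GK18}
M.~Grabisch and T.~Kroupa, ``The cone of supermodular games on finite distributive lattices,'' arXiv:1803.07557, 2018.

\bibitem{CC24}
E.~P. Csirmaz and L.~Csirmaz, ``Attempting the impossible: Enumerating extremal submodular functions for $n=6$,'' arXiv:2410.15502, 2024.

\end{thebibliography}

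\end{document}
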